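\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Polynomial Time Approach to Approximating the Least Energy Solution of the
Symmetric Z-Tensor Complementarity Problem on a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A complementarity problem with a Z-tensor $\A$ can have exponentially many solutions when
its constant vector $b$ has entries of both signs, even if $\A$ is a strong M-tensor.
For symmetric $\A$, the solutions are the stationary points of the nonconvex energy
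$\frac1m\A x^m-b^Tx$. We give a deterministic method that minimizes this energy globally,
up to an additive error $\eps$, over a bounded box in the nonnegative orthant. For rational
data, its running time is polynomial in the input size, the order $m$ and $\log(1/\eps)$.
No sign condition is placed on $b$ or on the diagonal of $\A$. The result extends to
submodular functions with a Lipschitz gradient whose components are convex in
$(x_1^{m-1},\ldots,x_n^{m-1})$. Without symmetry, we compute in polynomial time two
approximate solutions that enclose, up to $\eps$, all the solutions on the box. For a
strong M-tensor that is given with a vector $v>0$ satisfying $\A v^{m-1}>0$, both results
hold on the whole nonnegative orthant.

\medskip\noindent
\textbf{Keywords} Z-tensor complementarity problem $\cdot$ global minimization $\cdot$
submodular function $\cdot$ polynomial time

\smallskip\noindent
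\textbf{Mathematics Subject Classification} 15A69 $\cdot$ 90C26 $\cdot$ 90C33 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

The tensor complementarity problem (TCP) arises from the linear complementarity problem
when the matrix is replaced by a tensor $\A$ of order $m$. It asks for a vector $x$ with
\begin{equation}\label{tcp}
x\ge0,\qquad F(x)=\A x^{m-1}-b\ge0,\qquad x^TF(x)=0.
\end{equation}
Its theory and solution methods are surveyed in \cite{HQ1,HQ2}.

This paper deals with Z-tensors, a class that contains the strong M-tensors \cite{GLQX}.
For them, a feasible TCP has a least solution, which is also a sparsest one \cite{LQX}.
A natural way to solve the problem, due to Chandrasekaran \cite{Chandra} for matrices and to
Tamir \cite{Tamir} for nonlinear maps, is to enlarge an index set step by step. Xie, Li and Xu
\cite{XLX} did so with lower dimensional tensor equations. For strong M-tensors (the M-TCP),
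Guan and Li \cite{GL} used linear equations instead. Li, Chen and Guan \cite{LCG} then gave
a method that starts from zero, solves linear equations in the variables $x_i^{m-1}$, and
increases monotonically to a solution.

Finding one solution does not settle the problem. For $m\ge3$, an M-TCP can have
exponentially many solutions. If $\A$ is symmetric, they are the stationary points on
$\R^n_+$ of the energy
\begin{equation}\label{energy}
f(x)=\frac1m\A x^m-b^Tx .
\end{equation}
The solution sought by the underlying optimization problem is the one of least energy.
Section \ref{sec:mtcp} gives an example with $2^{n-1}$ strict local minimizers in which the
method of \cite{LCG}, started from zero, misses the global one.

The difficulty comes from the negative entries of $b$. If $b\ge0$, then $f$ is convex in the
variables $x_i^m$. Sign conditions of this kind underlie the exact relaxations of Kim and
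Kojima \cite{KK} and of Hu, Li and Qi \cite{HLQ}. Hidden convexity also gives the
polynomial time approximation of the tensor spectral radius by Friedland and Gaubert
\cite{FG}. For general $b$ that convexity is lost, but $f$ is still submodular. The methods of
Bach \cite{Bach} and of Axelrod, Liu and Sidford \cite{ALS} therefore apply on a box. Their
cost is polynomial in $1/\eps$ and in the magnitude of the coefficients, which is exponential
in the number of digits. Even for $m=2$, Burer, Natarajan and Willemsen \cite{BNW} showed
that their semidefinite relaxation can have a gap when $n\ge4$, and they asked for the
complexity of the problem. Recent polynomial time results for polynomials on a box, such as
\cite{Khaj}, rely on sparsity. We know of no earlier bound that is polynomial in
$\log(1/\eps)$ for Z-tensors of arbitrary order with arbitrary $b$.

We prove such a bound. For rational data, our methods have the following properties.
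\begin{itemize}
\item For a symmetric Z-tensor of any order and any $b$, the energy is minimized over a
bounded box in $\R^n_+$, with an error of at most $\eps$ in value, in time polynomial in the
input size, $m$ and $\log(1/\eps)$ (Theorem \ref{th:main}).
\item For any Z-tensor, symmetric or not, two approximate solutions that enclose all the
solutions on such a box, up to $\eps$, are found in polynomial time (Theorem \ref{th:enclose}).
\item For a strong M-tensor supplied with a vector $v>0$ such that $\A v^{m-1}>0$, both
results hold for the problem (\ref{tcp}) itself (Theorem \ref{th:mtcp}).
\end{itemize}

The first result rests on one observation. Each component of $F$ is convex in the variables
$x_i^{m-1}$ used in \cite{LCG}. Hence, if two solutions in a small cell have different
energies, extrapolation in those variables lowers the energy by a far larger amount.
It follows that \emph{any} solution in a cell gives the minimum over that cell, with an error
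that is small relative to the excess of this minimum over the global one. We show that such
relative estimates suffice for a submodular search over the cells.

Section \ref{sec:local} gives a lower dimensional method for finding one solution on a box.
Section \ref{sec:global} uses it to find a solution of least energy. Section \ref{sec:enclose}
treats nonsymmetric tensors. Section \ref{sec:mtcp} returns to the M-TCP and gives the example.

The following notation is used. We write $[n]=\{1,\ldots,n\}$, $e=(1,\ldots,1)^T$ and
$x^{[r]}=(x_1^r,\ldots,x_n^r)^T$. Inequalities between vectors are componentwise,
$[\alpha,\beta]=\{x\mid\alpha\le x\le\beta\}$, and $x\vee x'$ and $x\wedge x'$ are the
componentwise maximum and minimum. The norm $\|\cdot\|$ is the maximum norm. A function $h$
is submodular if $h(x\vee x')+h(x\wedge x')\le h(x)+h(x')$. Running times count bit
operations. A tensor is given by the nonzero coefficients of the polynomials
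$(\A x^{m-1})_i$, and the accuracy $\eps\in(0,1)$ is a power of $1/2$.

\section{A Lower Dimensional Convex Programming Approach}\label{sec:local}

We begin with the classes of tensors and the notion of solution that we need.
For a real tensor $\A=(a_{i_1\ldots i_m})$ of order $m\ge2$ and dimension $n$, let
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=x^T(\A x^{m-1}).
\]

\begin{definition}
The tensor $\A$ is
\begin{itemize}
\item symmetric if its entries do not change when the indices are permuted;
\item a Z-tensor if all its entries other than the $a_{i\ldots i}$ are nonpositive;
\item a strong M-tensor if it is a Z-tensor and $\A v^{m-1}>0$ for some $v>0$.
\end{itemize}
\end{definition}

The last condition is equivalent to the usual spectral one \cite{DQW}.

\begin{definition}
Let $C=[\alpha,\beta]$, $F:C\to\R^n$ and $\delta\ge0$. A point $x\in C$ is a
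\emph{$\delta$-solution on $C$} if
\[
F_i(x)\le\delta\ \text{ whenever } x_i>\alpha_i,\qquad
F_i(x)\ge-\delta\ \text{ whenever } x_i<\beta_i .
\]
A $0$-solution is called a \emph{solution on $C$}.
\end{definition}

A $\delta$-solution $x$ is an exact solution for the map $F-c$, where $c_i$ is the projection
of $F_i(x)$ onto $[-\delta,\delta]$. If $F=\nabla f$, every minimizer of $f$ on $C$ is a
solution on $C$.

Only a few properties of the tensor map will be used. Let $X=[l,u]\subseteq[0,1]^n$ be a
rational box with $l<u$, and let $d,\Lambda\ge1$ be given integers. We consider maps
$F:X\to\R^n$ with the following properties.
\begin{itemize}
\item[(A1)] $F_i(x)\ge F_i(x')$ whenever $x\le x'$ and $x_i=x_i'$.
\item[(A2)] Each function $y\mapsto F_i(y^{[1/d]})$ is convex on $[l^{[d]},u^{[d]}]$.
\item[(A3)] $\|F(x)\|\le\Lambda$ and $\|F(x)-F(x')\|\le\Lambda\|x-x'\|$ on $X$, and $F$ is
computable.
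\end{itemize}
Here \emph{computable} means that the value at a rational point can be found, to any rational
tolerance, in polynomial time. \emph{Polynomial time} means polynomial in $n$, $d$,
$\log\Lambda$ and the bit sizes of the data and tolerances. We assume (A1)--(A3) in
Sections \ref{sec:local}--\ref{sec:enclose}. In Section \ref{sec:global} we also assume
\begin{itemize}
\item[(A4)] $F=\nabla f$ for a computable function $f$.
\end{itemize}

\begin{lemma}\label{lem:tensor}
Let $\A$ be a rational Z-tensor and $b$ a rational vector. Then $F(x)=\A x^{m-1}-b$ satisfies
{\rm(A1)--(A3)} with $d=m-1$ and with a $\Lambda$ of polynomial bit size. If $\A$ is
symmetric, then {\rm(A4)} holds with the energy {\rm(\ref{energy})}.
\end{lemma}

\begin{proof}
The component $F_i(x)$ is $a_{i\ldots i}x_i^d-b_i$ minus a nonnegative combination of
monomials of degree $d$. This gives (A1), on all of $\R^n_+$. In the variables $y=x^{[d]}$
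the first part is affine, and each monomial is a weighted geometric mean, which is concave.
This gives (A2). For (A3), take an integer $\Lambda$ that exceeds $d$ times the sum of the
absolute values of all coefficients of $F$. Finally, $\nabla(\A x^m)=m\A x^{m-1}$ for
symmetric $\A$.
\end{proof}

For tensors, the restriction $X\subseteq[0,1]^n$ is harmless. The substitution
$x=\|u\|\tilde x$ brings any bounded box in $\R^n_+$ into the unit cube, and it only
multiplies $\A$ by a positive number.

Our subproblems are of the following type.

\begin{lemma}\label{lem:convex}
Let $C\subseteq X$ be a rational box. Let $\Psi:C\to\R$ be computable and Lipschitz with a
given constant $M$, and suppose that $\Psi(y^{[1/d]})$ is convex in $y$. For rational
$\rho>0$, a rational $x\in C$ with $\Psi(x)<\min_C\Psi+\rho$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Discard the coordinates that are fixed in $C$. Raise each zero lower bound of the others to
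a small positive number, so that the minimum changes by at most $\rho/2$. Let $\sigma$ be the
smallest lower bound. Then $\psi(y)=\Psi(y^{[1/d]})$ is convex and Lipschitz, with constant
$M'=M\sigma^{-d}$, on a full dimensional rational box $Y$. If $P$ is the projection onto $Y$,
then
\[
\psi(Py)+M'\|y-Py\|_1=\min_{y'\in Y}\{\psi(y')+M'\|y-y'\|_1\}
\]
is a convex, Lipschitz and computable extension of $\psi$ to the whole space. By
\cite[Theorem 4.3.13]{GLS}, a convex function given by an approximate evaluation oracle can
be minimized over $Y$ in polynomial time, up to any given tolerance in value and in
feasibility. We project the result onto $Y$ and round its $d$th roots. The Lipschitz bounds
control the errors of both steps.
\end{proof}

We now describe the idea of the method. As in \cite{Chandra,LCG,XLX}, we keep an index set $I$
of variables that may leave their lower bounds, and we add to it the indices at which $F$ is
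negative. For a given $I$, we move upwards as far as the inequalities $F_i\le0$, $i\in I$,
allow. This is suggested by the largest element property of M-tensor equations \cite{LGW}.
By (A2) it is a convex problem, and we solve it in penalized form. For a box
$C=[\alpha,\beta]\subseteq X$ and $\gamma>0$, put
\begin{gather*}
C_I=\{x\in C\mid x_i=\alpha_i\ \ \forall i\notin I\},\\
\mu_I(x)=\max\big(\{0\}\cup\{F_i(x)\mid i\in I\}\big),\qquad
\Psi_I(x)=\mu_I(x)-\gamma\sum_{i=1}^nx_i^d .
\end{gather*}

\medskip\noindent
\textbf{Algorithm 1. (A Sequential Lower Dimensional Convex Programming Approach)}
\begin{itemize}
\item[] \textbf{Initial.} The input is a rational box $C=[\alpha,\beta]\subseteq X$, an index
set $I_0$ and a rational $\gamma\in(0,1)$. Put $\kappa=\gamma/\Lambda$ and $k=0$.
\item[] \textbf{Step 1.} By Lemma \ref{lem:convex}, find $x^{(k)}\in C_{I_k}$ with
$\Psi_{I_k}(x^{(k)})<\min_{C_{I_k}}\Psi_{I_k}+\gamma\kappa^d$.
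\item[] \textbf{Step 2.} Evaluate $F(x^{(k)})$ to within $\gamma/2$. Form $I_{k+1}$ by adding
to $I_k$ all indices whose computed value is less than $-\gamma/2$. If $I_{k+1}\ne I_k$,
increase $k$ by one and return to Step 1.
\item[] \textbf{Step 3.} Output $z$, where $z_i=\beta_i$ if $i\in I_k$ and
$x_i^{(k)}>\beta_i-\kappa$, and $z_i=x^{(k)}_i$ otherwise.
\end{itemize}

We shall use the following inequality. If $x^*$ is a solution on $C$, then
\begin{equation}\label{join}
\mu_I(x\vee x^*)\le\mu_I(x)\qquad\forall x\in C,\ I\subseteq[n].
\end{equation}
Indeed, if $x_i\ge x_i^*$, then $F_i(x\vee x^*)\le F_i(x)$ by (A1). Otherwise
$x_i^*>\alpha_i$, and $F_i(x\vee x^*)\le F_i(x^*)\le0$.

The next proposition collects the properties of Algorithm 1. Parts (b) and (c) are needed
only in Section \ref{sec:enclose}.

\begin{proposition}\label{prop:local}
Algorithm 1 solves at most $n+1$ subproblems and runs in polynomial time. Let
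$\tau=\min_{C_{I_0}}\mu_{I_0}$, so that $\tau=0$ if $I_0=\emptyset$.
\begin{itemize}
\item[\rm(a)] The output $z$ is a $(\tau+5n^2\gamma)$-solution on $C$.
\item[\rm(b)] If $x^*\in C_{I_0}$ is a solution on $C$, then $z\ge x^*-\kappa e$.
\item[\rm(c)] Let $I_0=\emptyset$. If $w\in C$ and $F_i(w)\ge5n^2\gamma$ whenever
$w_i<\beta_i$, then $z\le w+\kappa e$.
\end{itemize}
\end{proposition}

\begin{proof}
The index sets grow strictly, so $k\le n$. Let $I$ and $x$ be the last index set and the last
iterate.

(a) Step 1 gives $\mu_{I_k}(x^{(k)})\le\mu_{I_k}(x')+(n+1)\gamma$ for every $x'\in C_{I_k}$.
For $k\ge1$ we may take $x'=x^{(k-1)}$. The added indices have $F_i(x^{(k-1)})<0$, so
$\mu_{I_k}(x^{(k-1)})=\mu_{I_{k-1}}(x^{(k-1)})$. By induction,
\begin{equation}\label{mubound}
\mu_{I_k}(x^{(k)})\le\tau+(k+1)(n+1)\gamma\le\tau+4n^2\gamma .
\end{equation}
For $i\notin I$, Step 2 gives $F_i(x)\ge-\gamma$. The same bound holds for $i\in I$ with
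$x_i\le\beta_i-\kappa$. Otherwise, raising $x_i$ by $\kappa$ keeps $F_i$ negative and, by
(A1), increases no other component of $F$. It therefore lowers $\Psi_I$ by at least
$\gamma\kappa^d$, contrary to Step 1.

Now $\|F(z)-F(x)\|\le\Lambda\kappa=\gamma$. Hence $F_i(z)\ge-2\gamma$ if $z_i<\beta_i$. If
$z_i>\alpha_i$, then $i\in I$, and $F_i(z)\le\tau+5n^2\gamma$ by (\ref{mubound}).

(b) We have $x\vee x^*\in C_I$. If $x_i^*\ge x_i+\kappa$ for some $i$, then (\ref{join})
gives $\Psi_I(x\vee x^*)\le\Psi_I(x)-\gamma\kappa^d$, contrary to Step 1. Hence
$z\ge x\ge x^*-\kappa e$.

(c) It suffices to show that $x^{(k)}\le w$ for all $k$. We have $x^{(0)}=\alpha\le w$.
Suppose that $x^{(k-1)}\le w$ but $x^{(k)}\not\le w$. Join these two points by a segment in
the variables $x^{[d]}$, and let $\hat x$ be its last point with $\hat x\le w$. Some $i$
satisfies $\hat x_i=w_i<x_i^{(k)}$. Then $i\in I_k$ and $w_i<\beta_i$, so
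$F_i(\hat x)\ge F_i(w)\ge5n^2\gamma$ by (A1). But $F_i\le4n^2\gamma$ at both ends of the
segment by (\ref{mubound}) and Step 2, and hence at $\hat x$ by (A2). This is a contradiction.
\end{proof}

\section{Finding a Solution of Least Energy}\label{sec:global}

In this section we assume (A1)--(A4) and write $f^*=\min_Xf$. We first compare the energies
of the solutions on a small box. We then use this comparison to search among exponentially
many small boxes.

\begin{definition}
A box $[\alpha,\beta]\subseteq X$ is \emph{$K$-small} if, for each $i$, either
$\alpha_i=\beta_i$ or
\[
K(\beta_i^d-\alpha_i^d)<\alpha_i^d-l_i^d .
\]
\end{definition}

The following extrapolation lemma is the main step.

\begin{lemma}\label{lem:extra}
Let $x\le x'$ be points of a $K$-small box, and let $J=\{i\mid x_i<x'_i\}$. Suppose that
$F_i(x)\ge0\ge F_i(x')$ for all $i\in J$. Then
\[
|f(x')-f(x)|\le\frac2{K^2}\big(f(x)-f^*\big).
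\]
\end{lemma}

\begin{proof}
For $-K\le s\le1$, let
\[
x(s)=\big((1-s)x^{[d]}+s(x')^{[d]}\big)^{[1/d]},\qquad
g_i(s)=F_i(x(s)),\qquad \varphi(s)=f(x(s)).
\]
The coordinates outside $J$ are constant. For $i\in J$, we have $l_i<x_i(s)\le x_i'$ because
the box is $K$-small. So the path lies in $X$, and the derivative $\dot x_i(s)$ is positive
and nonincreasing. By (A2), each $g_i$ is convex.

Let $i\in J$, $r\in[0,K]$ and $t\in(0,1)$. If $g_i(t)\le0$, then convexity and $g_i(0)\ge0$
give
\[
g_i(-r)\ge g_i(0)+\frac rt\big(g_i(0)-g_i(t)\big)\ge r|g_i(t)|.
\]
If $g_i(t)>0$, then convexity and $g_i(1)\le0$ give
\[
g_i(-r)\ge g_i(t)+\frac{r+t}{1-t}\big(g_i(t)-g_i(1)\big)\ge r|g_i(t)|.
\]
Since $\dot x_i(-r)\ge\dot x_i(t)>0$, it follows that
\[
\varphi'(-r)=\sum_{i\in J}g_i(-r)\dot x_i(-r)\ge r\sum_{i\in J}|g_i(t)|\dot x_i(t)
\ge r|\varphi'(t)| .
\]
Integrating over $t\in(0,1)$ and $r\in[0,K]$, we get
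\[
\varphi(0)-\varphi(-K)\ge\frac{K^2}2\,|\varphi(1)-\varphi(0)| .
\]
The lemma follows from $\varphi(-K)\ge f^*$.
\end{proof}

\begin{proposition}\label{prop:cell}
Let $C=[\alpha,\beta]$ be $K$-small with $K\ge3$, and let $z$ be any $\delta$-solution on
$C$. Then
\[
f(z)-\min_Cf\le\frac8{K^2}\Big(\min_Cf-f^*\Big)+4n\delta .
\]
\end{proposition}

\begin{proof}
Suppose first that $\delta=0$. Let $z^*$ minimize $f$ on $C$, and let $x$ minimize $f$ on
$[\alpha,z\wedge z^*]$. We claim that $F_i(x)\ge0$ whenever $x_i<\beta_i$. If
$x_i<\min\{z_i,z_i^*\}$, this follows from the optimality of $x$. Otherwise $x_i$ equals
$z_i$ or $z_i^*$, and it follows from (A1), because $z$ and $z^*$ are solutions on $C$.
Moreover, $x_i<z_i$ implies $z_i>\alpha_i$ and so $F_i(z)\le0$. The same is true of $z^*$.

Thus Lemma \ref{lem:extra} applies to both pairs $(x,z)$ and $(x,z^*)$. With $G=f(x)-f^*$, it
gives
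\[
f(z)-f(z^*)\le\frac{4G}{K^2},\qquad G\le f(z^*)-f^*+\frac{2G}{K^2}.
\]
The second inequality implies $G\le2(f(z^*)-f^*)$, which proves the case $\delta=0$.

In general, $z$ is a solution for $F-c$ with some $\|c\|\le\delta$. This map satisfies (A1)
and (A2). It is the gradient of $f(x)-c^Tx$, which differs from $f$ by at most $n\delta$ on
$X$. The first case then gives
\[
f(z)-\min_Cf\le2n\delta+\frac8{K^2}\Big(\min_Cf-f^*+2n\delta\Big),
\]
and $8/K^2\le1$.
\end{proof}

We now construct the cells. Let
\[
L=\lceil\log_2(2n\Lambda/\eps)\rceil,\qquad K=512n^3dL,\qquad N=2dKL,\qquad D=nN .
\]
The error in Proposition \ref{prop:cell} falls like $K^{-2}$, while $D$ grows only like $K$.
This is what allows the above choice, for which
\begin{equation}\label{eta}
\eta:=\frac8{K^2}=\frac1{32n^2D}.
\end{equation}
Put
\[
t_{i,p}=l_i+(u_i-l_i)\Big(1+\frac1{2dK}\Big)^{p-N},\qquad p=0,\ldots,N,
\]
and let $\Delta_{i,0}=\{l_i\}$ and $\Delta_{i,p}=[t_{i,p-1},t_{i,p}]$ for $p\ge1$. For
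$a\in\mathcal P=\{0,\ldots,N\}^n$, define
\[
C(a)=\Delta_{1,a_1}\times\cdots\times\Delta_{n,a_n},\qquad h(a)=\min_{C(a)}f,\qquad
h^*=\min_{\mathcal P}h .
\]
Let $\delta=\eps/(2nK^2)$. Let $z(a)$ be the output of Algorithm 1 on $C(a)$ with
$I_0=\emptyset$ and $\gamma=\delta/(5n^2)$. Let $\tilde h(a)$ be a computed rational number
between $f(z(a))$ and $f(z(a))+n\delta$. Both $z(a)$ and $\tilde h(a)$ are obtained in
polynomial time.

\begin{proposition}\label{prop:oracle}
The function $h$ is submodular, $f^*\le h^*\le f^*+\eps/2$, and
\begin{equation}\label{oracle}
0\le\tilde h(a)-h(a)\le\eta\big(h(a)-h^*+\eps\big)\qquad\forall a\in\mathcal P .
\end{equation}
\end{proposition}

\begin{proof}
Let $x,x'\in X$ and $w=x-(x\wedge x')$. By (A1),
$w^TF(x'+sw)\le w^TF((x\wedge x')+sw)$ for $0\le s\le1$. Integration shows that $f$ is
submodular. The intervals $\Delta_{i,p}$ are ordered by $p$. So $x\in C(a)$ and $x'\in C(a')$
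imply $x\vee x'\in C(a\vee a')$ and $x\wedge x'\in C(a\wedge a')$. Hence $h$ is submodular.

We have $t_{i,0}-l_i\le2^{-L}$. Take a minimizer of $f$, and lower to $l_i$ each coordinate
that is less than $t_{i,0}$. The new point lies in a cell, so
$h^*\le f^*+n\Lambda2^{-L}\le f^*+\eps/2$.

The polynomial $(l_i+s)^d-l_i^d$ in $s$ has degree $d$ and nonnegative coefficients. Therefore
\[
t_{i,p}^d-l_i^d\le\Big(1+\frac1{2dK}\Big)^d(t_{i,p-1}^d-l_i^d)
<\Big(1+\frac1K\Big)(t_{i,p-1}^d-l_i^d),
\]
and every cell is $K$-small. By Proposition \ref{prop:local}(a), $z(a)$ is a
$\delta$-solution on $C(a)$. Proposition \ref{prop:cell} gives
$0\le\tilde h(a)-h(a)\le\eta(h(a)-f^*)+5n\delta$. Since $5n\delta\le\eta\eps/2$, we obtain
(\ref{oracle}).
\end{proof}

That partial minimization preserves submodularity is due to Topkis \cite{Topkis}. Han,
G\'omez and Pang \cite{HGP} used this fact when the inner problems are convex. Our inner
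problems are nonconvex, and we know $h$ only through (\ref{oracle}). We therefore discard
cells of high energy in rounds, so that the estimates on the remaining cells improve.
Shrinking a lattice by means of implications is an idea from strongly polynomial submodular
minimization \cite{DVZ,IFF}.

A \emph{quadrant} is a nonempty set of the form
\[
Q(i,j,p,q)=\{a\in\mathcal P\mid a_i\ge p,\ a_j\le q\},\qquad i,j\in[n],\quad 0\le p,q\le N,
\]
where $i=j$ is allowed. A quadrant is closed under $\vee$ and $\wedge$. So is its complement,
which is described by the implication $a_i\ge p\Rightarrow a_j>q$.

Each round uses the next lemma. Its proof combines the standard extension from a lattice
family \cite[Section 49.3]{Schrijver} with the subgradient method for the Lov\'asz extension
\cite{CLSW,Lovasz}; see \cite{EJ} for that method with inexact values. We give the details
because the accumulated error must be only linear in $D$.

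\begin{lemma}\label{lem:additive}
Let $R\ge\eps$ be rational and $\omega=R/(4n^2)$. Let $\mathcal L$ be obtained from
$\mathcal P$ by deleting a given list of quadrants, and suppose that $h\le h^*+R$ on
$\mathcal L$. Let $Q$ be a quadrant and $\mathcal M=\mathcal L\cap Q$. In polynomial time we
can either detect that $\mathcal M=\emptyset$ or find $a\in\mathcal M$ with
$\tilde h(a)\le\min_{\mathcal M}h+\omega$.
\end{lemma}

\begin{proof}
By (\ref{eta}) and (\ref{oracle}),
\begin{equation}\label{adderr}
0\le\tilde h-h\le2\eta R=\frac\omega{4D}\qquad\text{on }\mathcal M .
\end{equation}
Start with the greatest element $a$ of $Q$. While $a$ lies in a deleted quadrant
$Q(i,j,p,q)$, lower $a_i$ to $p-1$. The vector $a$ remains an upper bound of $\mathcal M$.
After at most $D+1$ steps, either it leaves $Q$, and $\mathcal M$ is empty, or it is the
greatest element $\hat a$ of $\mathcal M$. In the same way, by raising $a_j$ to $q+1$, we can
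compute the least element of $\mathcal M$ above any given point below $\hat a$.

Identify $a$ with the set $\{(i,p)\mid 1\le p\le a_i\}$. Then $\vee$ and $\wedge$ become union
and intersection. Let $V$ be the set identified with $\hat a$, so that $|V|\le D$. For
$S\subseteq V$, let $\bar S$ be the least member of $\mathcal M$ that contains $S$, and put
\[
H(S)=h(\bar S)+R|\bar S|-R|S| .
\]
Define $\tilde H$ in the same way from $\tilde h$. The function $h+R|\cdot|$ is nondecreasing
and submodular on $\mathcal M$. Also $\overline{S\cup S'}=\bar S\cup\bar S'$ and
$\overline{S\cap S'}\subseteq\bar S\cap\bar S'$. Hence $H$ is submodular, and its minimum is
$\min_{\mathcal M}h$. Let $S^*$ be a minimizer of $H$, with incidence vector $\xi^*$.

For $\xi\in[0,1]^V$, order $V$ by nonincreasing entries of $\xi$, and let $S_k$ consist of the
first $k$ elements. Let $g$ be the vector whose entry at the $k$th element is
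$H(S_k)-H(S_{k-1})$, and define $\tilde g$ in the same way from $\tilde H$. Summation by parts
shows that $H(\emptyset)+g^T\xi$ is a convex combination of $H(S_0),\ldots,H(S_{|V|})$.
Submodularity gives $H(\emptyset)+g^T\xi^*\le H(S^*)$. With (\ref{adderr}), this yields
\begin{equation}\label{greedy}
\min_kH(S_k)-H(S^*)\le g^T(\xi-\xi^*)\le\tilde g^T(\xi-\xi^*)+\frac\omega4 .
\end{equation}
Moreover $\|\tilde g\|\le(D+2)R$, so $\|\tilde g\|_2^2\le9D^3R^2$.

Let $\theta=\omega/(18D^3R^2)$ and $T=576n^4D^4$. Put $\xi^1=0$, and let $\xi^{t+1}$ be the
projection of $\xi^t-\theta\tilde g^t$ onto $[0,1]^V$, where $\tilde g^t$ belongs to $\xi^t$.
Then
\[
\|\xi^{t+1}-\xi^*\|_2^2\le\|\xi^t-\xi^*\|_2^2-2\theta(\tilde g^t)^T(\xi^t-\xi^*)
+9\theta^2D^3R^2 .
\]
Summing over $t$, we get
\[
\frac1T\sum_{t=1}^T(\tilde g^t)^T(\xi^t-\xi^*)\le\frac D{2\theta T}+\frac{9\theta D^3R^2}2
=\frac\omega2 .
\]
By (\ref{greedy}), one of the sets at which $\tilde H$ was evaluated has
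$H\le H(S^*)+3\omega/4$. Let $S$ be the evaluated set with the least value of $\tilde H$. By
(\ref{adderr}), $\tilde h(\bar S)\le\tilde H(S)\le H(S^*)+\omega$, and we return $\bar S$.
Each entry of an iterate is a sum of at most $T+1$ rational numbers of polynomial bit size,
so the running time is polynomial.
\end{proof}

\medskip\noindent
\textbf{Algorithm 2. (A Cell Elimination Approach)}
\begin{itemize}
\item[] \textbf{Initial.} Put $\mathcal L=\mathcal P$ and $R=n\Lambda$. The set $\mathcal L$
is stored as a list of deleted quadrants.
\item[] \textbf{Step 1.} If $R\le\eps$, output $z(a)$ for the greatest element $a$ of
$\mathcal L$, and stop.
\item[] \textbf{Step 2.} Put $\omega=R/(4n^2)$. For each quadrant $Q$ that meets
$\mathcal L$, find $a^Q\in\mathcal L\cap Q$ by Lemma \ref{lem:additive}. Let $\zeta$ be the
least of the values $\tilde h(a^Q)$.
\item[] \textbf{Step 3.} Delete from $\mathcal L$ every quadrant $Q$ with
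$\tilde h(a^Q)>\zeta+\omega$. Halve $R$ and return to Step 1.
\end{itemize}

\begin{proposition}\label{prop:invariant}
Whenever Step 1 is reached, $\mathcal L$ contains all minimizers of $h$, and $h\le h^*+R$ on
$\mathcal L$.
\end{proposition}

\begin{proof}
This holds at the start by (A3). Suppose that it holds before a round. Then
$h^*\le\zeta\le h^*+\omega$. If $Q$ contains a minimizer of $h$, then
$\tilde h(a^Q)\le h^*+\omega\le\zeta+\omega$, so $Q$ is not deleted.

Let $a$ survive the round. For $i,j\in[n]$, the quadrant $Q=Q(i,j,a_i,a_j)$ contains $a$ and
so was not deleted. Hence $c^{ij}=a^Q$ satisfies
\[
c^{ij}_i\ge a_i,\qquad c^{ij}_j\le a_j,\qquad h(c^{ij})\le\zeta+\omega\le h^*+2\omega .
\]
The vector $\bigwedge_jc^{ij}$ is at most $a$, and its $i$th entry is $a_i$. Therefore
$a=\bigvee_i\bigwedge_jc^{ij}$. The function $h-h^*$ is nonnegative and submodular. So its
value at the join or the meet of two points is at most the sum of its values at these points.
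Thus $h(a)-h^*\le2n^2\omega=R/2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Suppose that {\rm(A1)--(A4)} hold. Then a rational $z\in X$ with $f(z)\le\min_Xf+\eps$ can be
found deterministically in polynomial time.

In particular, let $\A$ be a symmetric Z-tensor of order $m\ge2$, let $b$ be any vector, and
let $0\le l<u$, where all the data are rational. Then a rational point of $[l,u]$ whose value
is within $\eps$ of
\[
\min\Big\{\frac1m\A x^m-b^Tx\ \Big|\ l\le x\le u\Big\}
\]
can be found in time polynomial in $n$, $m$, the bit size of the data and $\log(1/\eps)$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:invariant}, the set $\mathcal L$ is never empty and Lemma
\ref{lem:additive} applies in every round of Algorithm 2. There are at most $L$ rounds and at
most $n^2(N+1)^2$ quadrants. The numbers $L$ and $N$ and the bit sizes of the $t_{i,p}$ are
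polynomially bounded. Hence the running time is polynomial.

At termination, $h(a)\le h^*+\eps$. By Proposition \ref{prop:oracle},
\[
f(z(a))\le\tilde h(a)\le h^*+\eps+2\eta\eps\le f^*+2\eps .
\]
Running the algorithm with $\eps/2$ proves the first statement. The second follows from
Lemma \ref{lem:tensor} and the scaling described after it.
\end{proof}

\begin{remark}
The theorem is not confined to forms. The proof of Lemma \ref{lem:tensor} still works if we
subtract from (\ref{energy}) a polynomial of degree at most $m$ with nonnegative coefficients.
It also works if we add nonnegative multiples of powers $x_i^k$ with $k>m$. The running time
is then polynomial in the largest degree as well.
\end{remark}

\begin{remark}
Both (A1) and (A2) are needed. Every quadratic function satisfies (A2) with $d=1$, so without
(A1) the problem contains the maximum cut problem. For $n=1$, condition (A1) is void. A well
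of depth $2\eps$ can then be hidden in an interval of length $O(\sqrt\eps)$. So without (A2),
a method that only evaluates $f$ and $F$ needs $\Omega(\eps^{-1/2})$ evaluations.
\end{remark}

\section{Enclosing All Solutions Without Symmetry}\label{sec:enclose}

In this section we drop (A4). The solutions on $X$ are the fixed points of the map that sends
$x$ to the projection of $x-F(x)/\Lambda$ onto $X$. This map is order preserving by (A1) and
(A3). By Tarski's fixed point theorem, there is a least and a greatest solution.

For M-tensor equations with $b\ge0$, Guo \cite{Guo} studied iterations for both extremal
solutions. For the complementarity problem with general $b$, the greatest solution needs a
new step. We must find the variables that are at their lower bounds in every solution.

For $J\subseteq[n]$ and $w\in X$, let
\[
\nu(J,w)=\min\{\mu_J(x)\mid x\in[l,w]\}.
\]
This number measures the infeasibility of the system $F_i\le0$, $i\in J$, below $w$. We have
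$\nu(\emptyset,w)=0$. Replacing a minimizer $x$ by $x\wedge w'$ shows that
\begin{equation}\label{nulip}
|\nu(J,w)-\nu(J,w')|\le\Lambda\|w-w'\| .
\end{equation}
The idea is to lower one upper bound of an infeasible system until the system remains
infeasible without the corresponding inequality. Repeating this eventually forces a variable
to its lower bound. Below, $\tilde\nu$ denotes a value of $\nu$ computed to within $\gamma/4$
by Lemma \ref{lem:convex}.

\medskip\noindent
\textbf{Algorithm 3. (A Decreasing Index Set Approach)}
\begin{itemize}
\item[] \textbf{Initial.} The input is a rational $\gamma\in(0,1)$. Put $I=[n]$ and $w=u$.
\item[] \textbf{Step 1.} If $\tilde\nu(I,w)\le(n+1)\gamma$, run Algorithm 1 on $X$ with
$I_0=I$, output its result and stop. Otherwise put $J=I$.
\item[] \textbf{Step 2.} Choose $j\in J$ and put $J'=J\setminus\{j\}$. Let $w(t)$ be $w$ with
its $j$th entry replaced by $t$. Call $t\in[l_j,w_j]$ \emph{accepted} if
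$\tilde\nu(J',w(t))\le(|J|-\frac12)\gamma$. If $l_j$ is accepted, set $w_j=l_j$, remove $j$
from $I$ and return to Step 1.
\item[] \textbf{Step 3.} If $w_j$ is not accepted, leave it unchanged. Otherwise bisect
$[l_j,w_j]$, keeping the right end accepted and the left end not accepted, until the length is
at most $\gamma/(4\Lambda)$, and set $w_j$ to the right end. Put $J=J'$ and return to Step 2.
\end{itemize}

\begin{proposition}\label{prop:decrease}
Throughout Algorithm 3, every solution on $X$ is at most $w$. Whenever Step 2 is reached,
$\nu(J,w)>|J|\gamma$, and in particular $J\ne\emptyset$.
\end{proposition}

\begin{proof}
We argue by induction. The first assertion holds at the start, and the second holds when
Step 2 is entered from Step 1. Suppose that both hold at Step 2, and let $t$ be accepted.
Then some $x\in[l,w(t)]$ has $\mu_{J'}(x)<|J|\gamma$.

Suppose that a solution $x^*$ has $x_j^*>t$. The point $\hat x=x\vee x^*$ lies in $[l,w]$, and
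$\mu_{J'}(\hat x)\le\mu_{J'}(x)$ by (\ref{join}). Also $\hat x_j=x_j^*>l_j$, so
$F_j(\hat x)\le F_j(x^*)\le0$. Thus $\nu(J,w)\le\mu_J(\hat x)<|J|\gamma$, a contradiction.
Since $w_j$ is only ever replaced by an accepted value, the first assertion is preserved.

If $t$ is not accepted, then $\nu(J',w(t))>(|J|-\frac34)\gamma$. After Step 3, the entry
$w_j$ is within $\gamma/(4\Lambda)$ of such a $t$. By (\ref{nulip}),
$\nu(J',w)>|J'|\gamma$, which preserves the second assertion.
\end{proof}

\begin{theorem}\label{th:enclose}
Suppose that {\rm(A1)--(A3)} hold. Then two rational $\eps$-solutions $z^-$ and $z^+$ on $X$
can be found deterministically in polynomial time such that every solution $x^*$ on $X$
satisfies
\begin{equation}\label{enclosure}
z^--\eps e\le x^*\le z^++\eps e .
\end{equation}
In particular, this holds for every rational Z-tensor, every rational $b$ and every rational
box $[l,u]$ with $0\le l<u$.
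\end{theorem}

\begin{proof}
Let $\gamma=\eps/(10n^2)$, and let $z^+$ be the output of Algorithm 3. Each pass through
Step 2 leads to the removal of an index from $J$ or from $I$, so there are at most $n^2$
passes. Each pass uses $O(\log(\Lambda/\gamma))$ bisection steps. Hence the bit size of $w$
and the running time are polynomial.

At termination, $w_i=l_i$ for $i\notin I$, so $[l,w]\subseteq X_I$. Thus $X_I$ contains all
the solutions by Proposition \ref{prop:decrease}, and
$\tau\le\nu(I,w)\le(n+2)\gamma$. By Proposition \ref{prop:local}(a) and (b), $z^+$ is an
$\eps$-solution and satisfies (\ref{enclosure}).

Let $z^-$ be the output of Algorithm 1 on $X$, with $I_0=\emptyset$, for the map
$F+5n^2\gamma e$. By Proposition \ref{prop:local}(a), it is an $\eps$-solution for $F$. Every
solution $x^*$ for $F$ can be taken as $w$ in Proposition \ref{prop:local}(c) for the shifted
map. This gives the lower bound in (\ref{enclosure}). The last statement follows from Lemma
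\ref{lem:tensor} and scaling.
\end{proof}

\begin{remark}
Theorem \ref{th:enclose} gives an approximate test of uniqueness. For any threshold $r>0$, it
either certifies that the solution set has diameter at most $r+2\eps$, or it produces two
$\eps$-solutions that are more than $r$ apart.
\end{remark}

\section{The M-TCP and an Example}\label{sec:mtcp}

We now remove the upper bounds for strong M-tensors. The vector $v$ below is part of the
input. For a strictly diagonally dominant Z-tensor with a positive diagonal, one can take $v=e$.

\begin{theorem}\label{th:mtcp}
Let a strong M-tensor $\A$, a vector $b$ and a vector $v>0$ with $\A v^{m-1}>0$ be given, all
rational. The following can be found deterministically in time polynomial in $n$, $m$, the bit
size of $(\A,b,v)$ and $\log(1/\eps)$.
\begin{itemize}
\item[\rm(a)] If $\A$ is symmetric, a rational $z\ge0$ with
\[
f(z)\le\min_{x\ge0}f(x)+\eps,\qquad\|\min\{z,F(z)\}\|\le\eps .
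\]
\item[\rm(b)] Rational vectors $z^\pm$ that solve {\rm(\ref{tcp})} exactly for constant
vectors $b^\pm$ with $\|b^\pm-b\|\le\eps$, and such that {\rm(\ref{enclosure})} holds for
every solution $x^*$ of {\rm(\ref{tcp})}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u=tv$, where $t$ is the least positive integer with $t(\A v^{m-1})_i\ge|b_i|+1$ for all
$i$. We claim that
\begin{equation}\label{apriori}
x\ge0\ \text{ and }\ F_i(x)\le\eps\text{ whenever }x_i>0\quad\Longrightarrow\quad x<u .
\end{equation}
Let $s=\max_ix_i/u_i$ be attained at $i$. If $s\ge1$, then $x_i>0$ and
$F_i(x)\ge F_i(su)\ge1>\eps$ by (A1). This proves the claim.

By (\ref{apriori}), the solutions of (\ref{tcp}) are exactly the solutions on $[0,u]$. Also,
every $\eps$-solution on $[0,u]$ is less than $u$, and so it solves (\ref{tcp}) for a constant
vector within $\eps$ of $b$. Hence (b) follows from Theorem \ref{th:enclose}.

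Let $\A$ be symmetric. For every $s\ge1$, the minimizers of $f$ on $[0,su]$ lie in $[0,u]$ by
(\ref{apriori}). So $f$ has the same minimum on $\R^n_+$ as on $[0,u]$. Let $\Lambda\ge1$ be
a bound and a Lipschitz constant for $F$ on $[0,u+e]$. Apply Theorem \ref{th:main} on $[0,u]$
with accuracy at most $\eps^2/(2\Lambda)$ to get $z$. Fix $i$, and let
$r=|\min\{z_i,F_i(z)\}|$. Move $z_i$ by $r/\Lambda$ against the sign of $F_i(z)$. The new
point lies in $[0,u+e]$, and $f$ falls by at least $r^2/(2\Lambda)$. Thus $r\le\eps$.
\end{proof}

The following example shows that a global search is needed.

\medskip\noindent
\textbf{Example.} Let $m\ge3$ and
\[
f(x)=M\Big(\frac{x_n^m}m-x_n\Big)
+\sum_{i=1}^{n-1}\Big(\frac{x_i^m}m-\frac{x_i^{m-1}x_n}{m-1}+c_ix_i\Big),
\]
where $0<c_i<c^*=\max_{0\le t\le1}t^{m-2}(1-t)$. This is the energy of a symmetric Z-tensor.
For large $M$, the vector $v=(2,\ldots,2,1)^T$ shows that it is a strong M-tensor. Every
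solution of (\ref{tcp}) satisfies $x_i\le x_n$ and
\[
x_n^{m-1}=1+\frac1{M(m-1)}\sum_{i<n}x_i^{m-1},
\]
so $x_n\to1$ as $M\to\infty$. For $0<c<c^*$, the function
\[
\phi_c(t)=\frac{t^m}m-\frac{t^{m-1}}{m-1}+ct
\]
has two nondegenerate local minimizers on $\R_+$, namely $0$ and some $t_c>0$. The value
$\phi_c(t_c)$ is negative for small $c$ and positive for $c$ near $c^*$. Choose each $c_i$ of
one of these two kinds.

For large $M$, the implicit function theorem gives $2^{n-1}$ strict local minimizers of $f$
on $\R^n_+$, all of which solve the M-TCP. At a global minimizer, each $x_i$ with $i<n$
minimizes its own term. So $x_i>0$ exactly when $\phi_{c_i}(t_{c_i})<0$, and any support that
contains $n$ can occur. If both kinds of $c_i$ are present, the solution of least energy is
neither the least nor the greatest solution.

On the other hand, $F_i(x)=c_i>0$ whenever $i<n$ and $x_i=0$. The index set of the method of
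\cite{LCG}, started from zero, therefore remains $\{n\}$. Its limit is $(0,\ldots,0,1)^T$ for
every choice of the $c_i$.

\begin{remark}
The guarantee in Theorems \ref{th:main} and \ref{th:mtcp}(a) concerns the energy, not the
distance to a minimizer. As the example shows, the minimizer can jump under an arbitrarily
small change of $b$. The polynomials in our time bounds have high degree, and the methods have
not been tested numerically.
\end{remark}

\end{document}
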